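\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\Gf}{\mathcal{G}}
\newcommand{\Kf}{\mathcal{K}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\mb}{\boldsymbol{m}}
\newcommand{\ev}{\mathtt{e}}

\title{A Fixed-Point Proof of the Mean-Field Limit of\\
Partially-Trained Three-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite-width limits are a basic tool for studying how neural networks learn. Chen,
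Vanden-Eijnden and Bruna showed that a three-layer network with a frozen random first layer,
trained by gradient flow, converges almost surely to a mean-field model whose neurons are
functions. In this work, we give a short and elementary proof of their theorem. Once the path of
the network's outputs is prescribed, the neurons no longer interact, and the true output path is
the fixed point of a contraction. This single contraction constructs the limit and reduces
convergence to Hoeffding's inequality. The argument treats both scaling regimes, and both training
and test inputs, at once. It needs no metric on probability measures, no coupling of particle
systems and no result on two-layer networks.
\end{abstract}

\section{Introduction}
The training of a wide neural network (NN) can be viewed as the motion of many weakly interacting
particles. For two-layer (2L) NNs in the \emph{mean-field (MF)} scaling, the particles are the
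parameter vectors of the neurons, and their empirical measure has a deterministic limit as the
width grows \citep{mei2018,chizat2018,rotskoff2018,sirignano2020}. With a second hidden layer,
each particle has as many coordinates as the first layer has neurons, so the 2L theory does not
apply directly when both widths diverge.

\citet{chen2026} resolve this difficulty for the \emph{partially-trained three-layer (P-3L) NN}
\begin{equation}\label{eq:p3l}
f^{\mb}(x)=\frac1{m_2}\sum_{i=1}^{m_2}a_i\,\sigma_2\big(h_i(x)\big),\qquad
h_i(x)=\frac1{m_1^{\alpha}}\sum_{j=1}^{m_1}W_{ij}\,\sigma_1(z_j^\top x),
\end{equation}
where $\mb=(m_1,m_2)$, $\alpha\ge1/2$, and the $z_j$ are random and never trained. They take the
pairs $(a_i,h_i)$ as the particles. Their main result, the theorem titled ``MF limit'' in their
Section~6, makes three claims: a limiting dynamics exists on a space of functions, the output of
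the trained network converges to its output almost surely, and this output can be written through
a 2L model on $\R^n$, where $n$ is the number of training points. The proof occupies three
sections and five appendices, and it tracks the distribution of the neurons in Wasserstein
distance.

In this work, we prove the same theorem by tracking only the outputs. Guess the path $g$ of the
outputs, train each neuron separately against this guess, and let $\Phi(g)$ be the output path that
results. The map $\Phi$ is a $\frac12$-contraction at every width, finite or infinite. Hence the
true output path is within $2\|\Phi(g)-g\|$ of any guess $g$. For a finite network we take the MF
output as the guess. Since this guess is deterministic, $\Phi(g)$ is an average of bounded terms
that are independent given the first layer, and the law of large numbers (LLN) finishes the proof.

\subsection{Related works}
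\paragraph{MF limit of P-3L NNs.}
The only earlier proof of this theorem that we know is that of \citet{chen2026}. They obtain
existence from the known well-posedness of 2L models. They control the initialization with the
concentration bounds of \citet{fournier2015} and, when $\alpha=1/2$, with the Davis--Kahan theorem
and a Wasserstein bound between Gaussians. Two propagation-of-chaos estimates then handle the
training and the test inputs. We keep their formulation of the limit and the Gaussian
decomposition behind their formula for the output, but we invoke none of their lemmas.

\paragraph{Fixed points and MF limits.}
The ideas we combine are classical. Freezing the interaction and solving a fixed-point equation is
the usual way to construct MF dynamics \citep{braun1977,dobrushin1979,sznitman1991}.
\citet{tanaka1984} treats the finite system as an instance of the limiting equation. Closest to our
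method, \citet{coghi2020} develop this view through a contraction principle with parameters. Their
contraction acts on a Wasserstein space of laws of paths, and its input is the convergence of the
initial empirical measures. Ours acts on paths in $\R^{n+1}$ and has to be evaluated at only one
deterministic path. Closing the dynamics on a few averaged quantities is also the viewpoint of
dynamical mean-field theory \citep{bordelon2022}. The weighted norm that we use is due to
\citet{bielecki1956}.

\paragraph{Other limits of multi-layer NNs.}
\citet{nguyen2023} and \citet{chen2024} study fully-trained NNs under the $1/\text{width}$
scaling, and \citet{yang2021} study finitely many gradient steps under the scaling that
corresponds to $\alpha=1/2$. A common method of proof is to construct the limit and then couple
each neuron with a copy of the limiting neuron \citep{sznitman1991,nguyen2023,chizat2025}. In our
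argument this second stage is absent, because the estimate that constructs the limit also proves
convergence.

\subsection{Our contributions}
\begin{itemize}
\item We give a self-contained proof of all three claims of the MF limit theorem
(Theorem~\ref{thm:mf}), for all $\alpha\ge1/2$ together and with possibly singular Gram matrices.
The proof also shows that the limit is unique and that the convergence is uniform on bounded time
intervals. Table~\ref{tab} lists the steps that are replaced.
\item As an independent complement, we give a short proof that the MF training loss decays at a
linear rate, under an explicit condition on the initialization (Proposition~\ref{prop:rate}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{6.3cm}|p{4.4cm}|}
\hline
Step & \citet{chen2026} & This work\\ \hline
Existence & Transfer from the cited 2L theory, separately for $\alpha>1/2$ and $\alpha=1/2$
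 & Banach's fixed-point theorem\\ \hline
Initialization & Wasserstein concentration and eigenvector perturbation
 & Hoeffding's inequality\\ \hline
Training inputs & Propagation of chaos in Wasserstein distance & The same contraction\\ \hline
Test inputs & A second propagation-of-chaos estimate & One more coordinate\\ \hline
Output formula & Gaussian decomposition & Gaussian decomposition\\ \hline
\end{tabular}
\caption{The two proofs of the MF limit theorem.}\label{tab}
\end{table}

\section{Problem setup}
Let $\X\subseteq\R^d$ be compact, and fix training data
$(x_1,y_1),\dots,(x_n,y_n)\in\X\times[-1,1]$. The parameters $a_i$, $W_{ij}$ and $z_j$ are
initialized independently with laws $\rho_a$, $\rho_W$ and $\rho_z$. Training is by gradient flow
(GF) on the loss $\frac1{2n}\sum_k(f^{\mb}(x_k)-y_k)^2$. With the learning rates of
\citet{chen2026}, and a constant $\beta\ge0$ for the output layer, it reads
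\begin{equation}\label{eq:gf}
\begin{split}
\dot a_{i,t}&=-\frac\beta n\sum_{k=1}^n\big(f^{\mb}_t(x_k)-y_k\big)\,\sigma_2\big(h_{i,t}(x_k)\big),\\
\dot W_{ij,t}&=-\frac{a_{i,t}}{n\,m_1^{1-\alpha}}\sum_{k=1}^n\big(f^{\mb}_t(x_k)-y_k\big)\,
\sigma_2'\big(h_{i,t}(x_k)\big)\,\sigma_1(z_j^\top x_k).
\end{split}
\end{equation}
The following are the three assumptions of the original theorem. They are in force through
Section~\ref{sec:limit}.

\begin{assumption}\label{as:1}
$\sigma_1$ is continuous, and $\sigma_2$ has a bounded and Lipschitz derivative.
\end{assumption}
\begin{assumption}\label{as:2}
$\rho_a$ is symmetric with compact support, $\rho_W=\mathcal N(0,1)$, and $\rho_z$ is sub-Gaussian.
\end{assumption}
\begin{assumption}\label{as:3}
$|\sigma_2|\le M$ for some $M>0$.
\end{assumption}

As in \citet[Appendices C and D]{chen2026}, the limit $\mb\to\infty$ is taken along an arbitrary
fixed sequence of pairs in which both widths strictly increase, with all the networks defined on
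one probability space. No relation between $m_1$ and $m_2$ is imposed.

\subsection{Additional notations}
For vectors and matrices, $|\cdot|$ is the largest absolute value of an entry, and $\|\cdot\|_2$ is
the Euclidean norm of a vector. We write $\Con$ for the space of continuous functions on $\X$, and
$\ev(h)=(h(x_k))_{k\in[n]}$. The kernel of the first layer and its mean are
\[
\Gf^{m_1}(x,x')=\frac1{m_1}\sum_{j=1}^{m_1}\sigma_1(z_j^\top x)\sigma_1(z_j^\top x'),\qquad
\Gf(x,x')=\int\sigma_1(z^\top x)\sigma_1(z^\top x')\,\rho_z(dz).
\]
The Gram matrix is $G=(\Gf(x_k,x_l))_{k,l\in[n]}$, with pseudo-inverse $G^+$. The two scaling
regimes will differ only through the number
\[
\gamma=\lim_{m_1\to\infty}m_1^{1/2-\alpha},
\]
which is $1$ if $\alpha=1/2$ and $0$ if $\alpha>1/2$. We let $\chi$ be the law of the centered
Gaussian process with covariance $\gamma^2\Gf$. For $\alpha>1/2$, this is the point mass at the
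zero function.

\section{One Dynamics for All Widths}
Consider a family of $C^1$ paths $t\mapsto(a_t,h_t)\in\R\times\Con$, indexed measurably by a
probability space, with $a_0$ essentially bounded. Write $\langle\cdot\rangle$ for the average over
the index. We call the family a \emph{population with kernel $\Kf$} if its \emph{output}
$f_t(x)=\langle a_t\,\sigma_2(h_t(x))\rangle$ is continuous in $t$ for each $x$, and every path
satisfies
\begin{equation}\label{eq:pop}
\begin{split}
\dot a_t&=-\frac\beta n\sum_{k=1}^n\big(f_t(x_k)-y_k\big)\,\sigma_2\big(h_t(x_k)\big),\\
\dot h_t&=-\frac{a_t}n\sum_{k=1}^n\big(f_t(x_k)-y_k\big)\,\sigma_2'\big(h_t(x_k)\big)\,\Kf(x_k,\cdot).
\end{split}
\end{equation}
By \eqref{eq:p3l} and \eqref{eq:gf}, for each realization of the initial weights, the neurons
$(a_{i,t},h_{i,t})$ with $i$ uniform in $[m_2]$ form a population with kernel $\Gf^{m_1}$ and
output $f^{\mb}_t$.

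The \emph{MF dynamics} starts from $\mu_0=\rho_a\times\chi$. It consists of maps
$\Theta_t=[A_t,H_t]$ from $\R\times\Con$ to itself, with $\Theta_0$ the identity, such that the
paths $t\mapsto\Theta_t(a,h)$ indexed by $(\R\times\Con,\mu_0)$ form a population with kernel
$\Gf$.\footnote{We use the signs of gradient descent, as in \eqref{eq:gf} and in Appendix~E of
\citet{chen2026}. Some displays in their main text omit the minus signs.} From now on $f_t$
denotes its output, so that
\[
f_t(x)=\int a\,\sigma_2(h(x))\,\mu_t(da,dh),\qquad \mu_t=(\Theta_t)_\#\mu_0 .
\]

This definition presupposes that $\Gf$ and $\mu_0$ exist. \citet{chen2026} introduce $\Gf$ as the
almost sure limit of $\Gf^{m_1}$ and pose the dynamics in $\Con$. Accordingly, we say that
\emph{the limiting kernel is well defined} if
\begin{itemize}
\item[(K1)] $\Gf$ is finite, and $\Gf^{m_1}(x,x')\to\Gf(x,x')$ almost surely for all $x,x'\in\X$;
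\item[(K2)] $\Gf(x_k,\cdot)\in\Con$ for $k\in[n]$, and $\chi$ is a measure on $\Con$.
\end{itemize}
Continuity of $\sigma_1$ alone cannot guarantee this: if $\sigma_1(u)=e^{u^4}$ and $\rho_z$ is
standard Gaussian, then $\Gf(x,x)=\infty$ for $x\ne0$. The original proof uses at this point that
$\sigma_1$ is Lipschitz \citep[Appendix D]{chen2026}. The next lemma covers that case and more.

\begin{lemma}[Limiting kernel]\label{lem:kernel}
Suppose that $\sigma_1$ is Lipschitz, or more generally that
$|\sigma_1(u)-\sigma_1(v)|\le c\,e^{c(|u|+|v|)}|u-v|^\theta$ for some $c>0$ and $\theta\in(0,1]$.
Then the limiting kernel is well defined, whatever the joint law of the networks of different
widths.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:kernel}. In what follows, we use only (K1) and (K2).
Section~\ref{sec:fixed} shows that the output of any population is the fixed point of a
contraction. Section~\ref{sec:exist} uses this to construct the MF dynamics, and
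Section~\ref{sec:limit} uses it to prove convergence.

\section{Neurons Driven by a Prescribed Output}\label{sec:fixed}
\subsection{A single neuron}
Fix $T,B>0$ and points $x_1,\dots,x_N\in\X$, of which the first $n$ are the training inputs. We
describe a neuron by a \emph{label} $\omega=(a,u,K)$, which records its initial output weight, its
initial values at the $N$ points, and the kernel matrix of these points. Labels and guesses for the
output path range over
\[
\Omega=[-B,B]\times\R^N\times[-B,B]^{N\times N},\qquad
S=\big\{g\in C([0,T],\R^N):\ 1+|g_t|\le R(t)\ \ \forall t\big\},
\]
where $R(t)=(1+MB)e^{\beta M^2t}$. This function is chosen so that
\begin{equation}\label{eq:R}
R(t)=1+MB+\beta M^2\int_0^tR(s)\,ds .
\end{equation}
The \emph{neuron with label $\omega$ driven by $g$} is the solution in $\R\times\R^N$ of
\begin{equation}\label{eq:driven}
\dot A_t=-\frac\beta n\sum_{k=1}^n(g_{t,k}-y_k)\,\sigma_2(U_{t,k}),\qquad
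\dot U_{t,l}=-\frac{A_t}n\sum_{k=1}^n(g_{t,k}-y_k)\,\sigma_2'(U_{t,k})\,K_{kl},
\end{equation}
with $(A_0,U_0)=(a,u)$. Its contribution to the output is
$\varphi_t(g,\omega)=\big(A_t\,\sigma_2(U_{t,l})\big)_{l\in[N]}$.

\begin{lemma}[Driven neuron]\label{lem:neuron}
For $g\in S$ and $\omega\in\Omega$, equation \eqref{eq:driven} has a unique solution on $[0,T]$.
It satisfies $1+M|A_t|\le R(t)$, and hence $\varphi(g,\omega)\in S$. Moreover, there is $C>0$,
independent of $g$ and $\omega$, such that $Y_t=(A_t,U_t,\varphi_t)$ is $C$-Lipschitz in $t$ and
\begin{equation}\label{eq:lip}
|Y_t(g,\omega)-Y_t(\tilde g,\tilde\omega)|\le C|\omega-\tilde\omega|+C\int_0^t|g_s-\tilde g_s|\,ds .
\end{equation}
\end{lemma}
\noindent This is Gr\"onwall's inequality for an ordinary differential equation, and
Appendix~\ref{app:neuron} gives the details. It is the only stability estimate that we need.

\subsection{The output as a fixed point}
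For a probability measure $\pi$ on $\Omega$, define
\[
\Phi_\pi(g)_t=\int\varphi_t(g,\omega)\,\pi(d\omega),\qquad
\|g\|=\sup_{t\le T}e^{-2Ct}|g_t| .
\]
The set $S$ is nonempty and complete in this norm. By Lemma~\ref{lem:neuron}, the path
$\Phi_\pi(g)$ belongs to $S$ and is $C$-Lipschitz, and
\[
|\Phi_\pi(g)_t-\Phi_\pi(\tilde g)_t|\le C\|g-\tilde g\|\int_0^te^{2Cs}\,ds
\le\tfrac12e^{2Ct}\|g-\tilde g\| .
\]
Thus $\Phi_\pi$ is a $\frac12$-contraction of $S$ for every $\pi$, and Banach's theorem gives a
unique fixed point $g^\pi$. For any $g\in S$, the triangle inequality gives
$\|g^\pi-g\|\le\frac12\|g^\pi-g\|+\|\Phi_\pi(g)-g\|$.

Now take a population on $[0,T]$ with kernel $\Kf$, and suppose that the law $\pi$ of its label
\begin{equation}\label{eq:label}
\big(a_0,\ (h_0(x_l))_{l\in[N]},\ (\Kf(x_k,x_l))_{k,l\in[N]}\big)
\end{equation}
is supported in $\Omega$. Let $g$ be its output at $x_1,\dots,x_N$. The first equation in
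\eqref{eq:pop} gives
\[
1+|g_t|\le1+M\langle|a_t|\rangle\le1+MB+\beta M^2\int_0^t(1+|g_s|)\,ds ,
\]
so $g\in S$ by Gr\"onwall's inequality. Evaluating \eqref{eq:pop} at $x_1,\dots,x_N$ shows that
each member of the population is the neuron with its label driven by $g$. Averaging gives
$g=\Phi_\pi(g)$. We have proved:

\begin{lemma}[Contraction]\label{lem:fixed}
For every probability measure $\pi$ on $\Omega$, the map $\Phi_\pi$ has a unique fixed point
$g^\pi\in S$, and
\begin{equation}\label{eq:key}
\|g^\pi-g\|\le2\,\|\Phi_\pi(g)-g\|\qquad\text{for all }g\in S .
\end{equation}
A population whose label \eqref{eq:label} has law $\pi$ has output $g^\pi$ at $x_1,\dots,x_N$.
\end{lemma}

In particular, the GF \eqref{eq:gf} is defined for all time. Its vector field is locally Lipschitz,
and the bounds by $R(t)$ on the outputs and the output weights keep all velocities bounded on
bounded time intervals.

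\section{The Mean-Field Dynamics}\label{sec:exist}
\subsection{Existence via the fixed point}
Take $N=n$, let $\pi$ be the law of $(a,\ev(h),G)$ under $\mu_0$, and choose $B$ so that $\pi$ is
supported in $\Omega$. By uniqueness, the fixed points $g^\pi$ for different $T$ are restrictions
of one path $g$ on $[0,\infty)$. For $(a,h)\in\R\times\Con$, let $(A_t,U_t)$ be the neuron with
label $(a,\ev(h),G)$ driven by $g$. (If $|a|>B$, apply Lemma~\ref{lem:neuron} with a larger $B$.)
Set
\begin{equation}\label{eq:H}
H_t=h-\frac1n\sum_{k=1}^n\Gf(x_k,\cdot)\int_0^tA_s\,(g_{s,k}-y_k)\,\sigma_2'(U_{s,k})\,ds .
\end{equation}
The map $\Theta_t=[A_t,H_t]$ is continuous on $\R\times\Con$ by \eqref{eq:lip} and (K2), and the
output $f_t(x)$ that it defines is continuous in $t$ by bounded convergence. Comparing
\eqref{eq:H} with \eqref{eq:driven} gives $\ev(H_t)=U_t$, and therefore
$\ev(f_t)=\Phi_\pi(g)_t=g_t$. So $(A_t,H_t)$ solves \eqref{eq:pop} with kernel $\Gf$.

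Conversely, any MF dynamics has $\ev(f_t)=g_t$ by Lemma~\ref{lem:fixed}. It is then determined by
\eqref{eq:driven} and \eqref{eq:H}. We conclude:

\begin{lemma}[Existence and uniqueness]\label{lem:exist}
The MF dynamics exists for all $t\ge0$ and is unique. The pair $(A_t,\ev(H_t))$ is a function of
$(a,\ev(h))$, and $H_t-h$ lies in the span of $\Gf(x_1,\cdot),\dots,\Gf(x_n,\cdot)$.
\end{lemma}

\subsection{Representation by a 2L NN on $\R^n$}
Following \citet{chen2026}, define
\[
\Lambda(h)=(G^+)^{1/2}\ev(h),\qquad \Xi(x)=\Lambda\big(\Gf(x,\cdot)\big),\qquad
\tau(x)=\big(\Gf(x,x)-\|\Xi(x)\|_2^2\big)^{1/2},
\]
and $\xi_k=\Xi(x_k)$, which is the $k$th column of $G^{1/2}$. Let $\nu_t$ be the law of
$(a,\Lambda(h))$ under $\mu_t$.

\begin{lemma}[Output formula]\label{lem:rep}
For all $x\in\X$ and $t\ge0$,
\begin{equation}\label{eq:rep}
f_t(x)=\int a\;\E_{Z\sim\mathcal N(0,1)}\Big[\sigma_2\big(\gamma\,\tau(x)Z+\lambda^\top\Xi(x)\big)\Big]\,
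\nu_t(da,d\lambda).
\end{equation}
Moreover, $\nu_t$ is the unique MF dynamics of a 2L NN trained on $(\xi_k,y_k)_{k\in[n]}$ from
$\nu_0=\rho_a\times\mathcal N(0,\gamma^2GG^+)$. That is, $\nu_t=(\Psi_t)_\#\nu_0$, where $\Psi_t$ is
the flow of
\begin{equation}\label{eq:2l}
\dot a=-\frac\beta n\sum_{k=1}^n\zeta_{t,k}\,\sigma_2(\lambda^\top\xi_k),\qquad
\dot\lambda=-\frac an\sum_{k=1}^n\zeta_{t,k}\,\sigma_2'(\lambda^\top\xi_k)\,\xi_k,
\end{equation}
with $\zeta_{t,k}=\int a\,\sigma_2(\lambda^\top\xi_k)\,\nu_t(da,d\lambda)-y_k$.
\end{lemma}
\noindent The cases $\gamma=0$ and $\gamma=1$ of \eqref{eq:rep} are the two formulas in the
original theorem. They hold because the part of $h(x)$ that is independent of $\ev(h)$ does not
move during training. Appendix~\ref{app:rep} gives the proof.

\section{Mean-Field Limit}\label{sec:limit}
Fix $T>0$ and a test input $x\in\X$, and take $N=n+1$ and $x_N=x$. Let $K$ and $K^{\mb}$ be the
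matrices of $\Gf$ and $\Gf^{m_1}$ on $x_1,\dots,x_N$. Choose $B>|K|$ such that $\rho_a$ is
supported in $[-B,B]$. Let $\pi$ and $\pi^{\mb}$ be the laws of the label \eqref{eq:label} in the
MF dynamics and in the finite network, so that
\[
\pi^{\mb}=\frac1{m_2}\sum_{i=1}^{m_2}\delta_{\omega_i},\qquad
\omega_i=\big(a_{i,0},\,(h_{i,0}(x_l))_{l\in[N]},\,K^{\mb}\big).
\]
By (K1), almost surely $\pi^{\mb}$ is supported in $\Omega$ for all large $\mb$.

\begin{lemma}[LLN for the labels]\label{lem:lln}
For every bounded continuous $F:\Omega\to\R$, almost surely
$\int F\,d\pi^{\mb}\to\int F\,d\pi$ as $\mb\to\infty$.
\end{lemma}
\noindent Given the first layer, the labels are i.i.d., so this follows from Hoeffding's
inequality; see Appendix~\ref{app:lln}.

By Lemma~\ref{lem:fixed}, the outputs of the MF dynamics and of the finite network at
$x_1,\dots,x_N$ are $g^\pi$ and $g^{\pi^{\mb}}$. The path $g^\pi$ is deterministic, and each
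coordinate of $\varphi_t(g^\pi,\cdot)$ is bounded and continuous by Lemma~\ref{lem:neuron}. Hence
Lemma~\ref{lem:lln} shows that, almost surely,
\[
\Phi_{\pi^{\mb}}(g^\pi)_t\longrightarrow\Phi_\pi(g^\pi)_t=g^\pi_t
\qquad\text{for all rational }t\in[0,T].
\]
All these paths are $C$-Lipschitz, so the convergence is uniform on $[0,T]$. By \eqref{eq:key},
\[
\|g^{\pi^{\mb}}-g^\pi\|\le2\,\|\Phi_{\pi^{\mb}}(g^\pi)-g^\pi\|\longrightarrow0
\qquad\text{almost surely}.
\]
The last coordinate of $g^{\pi^{\mb}}_t-g^\pi_t$ is $f^{\mb}_t(x)-f_t(x)$. Together with
Lemmas~\ref{lem:exist} and~\ref{lem:rep}, this proves the theorem of \citet{chen2026}:

\begin{theorem}[MF limit]\label{thm:mf}
Let $\alpha\ge1/2$ and $\beta\ge0$. Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold and that
the limiting kernel is well defined, as it is for every Lipschitz $\sigma_1$. Then the MF dynamics
$\mu_t=(\Theta_t)_\#\mu_0$ with $\mu_0=\rho_a\times\chi$ exists for all $t\ge0$ and is unique. Its
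output $f_t$ is given by \eqref{eq:rep}. For every $x\in\X$ and $T>0$,
\[
\sup_{t\le T}\big|f^{\mb}_t(x)-f_t(x)\big|\longrightarrow0
\qquad\text{almost surely as }m_1,m_2\to\infty .
\]
\end{theorem}

\begin{remark}
Condition (K2) serves only to place the neurons in $\Con$. Without it, the same proof applies with
$\R^{\X}$ and its product sigma-algebra in place of $\Con$, reading \eqref{eq:pop} pointwise. If
the first layers are initial segments of one i.i.d.\ sequence, then (K1) is the strong LLN. In that
case the outputs converge for every $\sigma_1$ whose kernel $\Gf$ is finite.
\end{remark}

\begin{remark}
Here and in the original theorem, almost sure convergence has to be read along a sequence of
widths. Take $\alpha=1/2$, $\sigma_1\equiv1$, $\sigma_2=\tanh$ and $a_{i,0}=\pm1$, and cut all
networks from one infinite array of weights. For fixed $m_2$, the event
$\min_ia_{i,0}h_{i,0}\ge1$ has the same positive probability for every $m_1$. Hence
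$\limsup_{m_1}\min_ia_{i,0}h_{i,0}\ge1$ with positive probability, and so almost surely by
Kolmogorov's zero--one law. Thus $\limsup_{m_1}f^{\mb}_0\ge\tanh1$ for every $m_2$, whereas
$f_0=0$.
\end{remark}

\section{Convergence Guarantee of the Training Loss}
\citet[Section 7]{chen2026} also prove a linear rate for the loss
$\Loss_t=\frac1{2n}\sum_k(f_t(x_k)-y_k)^2$ when $\rho_a$ has mass beyond a threshold $\hat a$. Their
proof takes $\hat a$ large in terms of that mass. We give a short proof of a version in which this
relation is explicit. Theorem~\ref{thm:mf} does not depend on this section.

\begin{assumption}\label{as:4}
The least eigenvalue $\lambda_{\min}$ of $G$ is positive, and $|\sigma_2'|\ge\kappa>0$ on an
interval $(u_*-2\eta,u_*+2\eta)$ with $\eta>0$, where $u_*=0$ if $\alpha>1/2$.
\end{assumption}
\noindent Set $b=\max\{\beta,|G|\}$ and $q=\min_k\chi(|h(x_k)-u_*|<\eta)$, which is positive under
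this assumption.

\begin{proposition}[Linear rate]\label{prop:rate}
Consider any MF dynamics under Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:4}. Let
$\hat a\ge2\eta$ and $p=\rho_a(|a|\ge\hat a)$. If
\begin{equation}\label{eq:thr}
\hat a\,p>\frac{4\sqrt b\,\|y\|_2}{\kappa\,\eta\,q\,\sqrt{\lambda_{\min}}},
\end{equation}
then $\Loss_t\le\Loss_0\,e^{-r\hat a^2\lambda_{\min}t}$ for all $t\ge0$, with $r=\kappa^2pq/(4n)$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:rate}. It combines the count of active neurons from
\citet{chen2022,chen2026} with the standard bound on the length of a gradient trajectory
\citep{polyak1963,oymak2019}. A lower bound on the product $\hat ap$ cannot be dropped. If
$\beta=0$, $|\sigma_2|\le M$ and $\rho_a=(1-p)\delta_0+\frac p2(\delta_{\hat a}+\delta_{-\hat a})$,
then $|f_t|\le M\hat ap$ at all times, so larger targets are never fitted.

\section{Conclusions and Limitations}
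The neurons of a P-3L NN interact only through $n$ numbers. Taking the path of these numbers as the
unknown reduces the MF limit to one contraction and one scalar concentration inequality.

The argument has the same scope as the original. It needs a bounded and smooth $\sigma_2$, and its
constants grow with the time horizon. It also relies on the first layer being frozen, since
otherwise the outputs would not be the only channel of interaction. Finally, we do not recover the
intermediate Wasserstein estimates of \citet{chen2026}, which the theorem does not need but which
have independent interest.

\appendix

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
Let $x,x'$ range over a cube that contains $\X$ and the origin. Since $\rho_z$ is sub-Gaussian,
\[
|\sigma_1(z^\top x)-\sigma_1(z^\top x')|\le Q(z)\,|x-x'|^\theta
\]
for a function $Q$ with finite moments of all orders. Hence $\sigma_1(z^\top x)$ has finite moments
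of all orders and is continuous in $x$ as an element of $L^2(\rho_z)$. So $\Gf$ is finite and
continuous. Expanding the fourth power of a centered i.i.d.\ average gives
$\E|\Gf^{m_1}(x,x')-\Gf(x,x')|^4=O(m_1^{-2})$. This is summable along the sequence of widths, which
proves (K1).

The centered Gaussian field with covariance $\gamma^2\Gf$ satisfies
$\E|h(x)-h(x')|^{2j}\le c_j|x-x'|^{2j\theta}$ for every integer $j\ge1$. The Kolmogorov--Chentsov
theorem \citep[Theorem 2.23]{kallenberg1997} states that a field satisfying such a bound with
$2j\theta>d$ has a continuous version. This proves (K2). \qed

\section{Proof of Lemma~\ref{lem:neuron}}\label{app:neuron}
Treat $K$ as a part of the state with zero velocity. Then $X_t=(A_t,U_t,K)$ solves an equation
$\dot X_t=V(g_t,X_t)$ with $X_0=\omega$. Since $V$ is locally Lipschitz, there is a unique maximal
solution. As $|g_{s,k}-y_k|\le R(s)$, it satisfies, by \eqref{eq:R},
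\[
1+M|A_t|\le1+MB+\beta M^2\int_0^tR(s)\,ds=R(t).
\]
Consider the region where $|g|\le R(T)$, $M|A|\le R(T)$ and $|K|\le B$, with $U$ unrestricted.
There, the coordinates of $V$ and the functions $A\,\sigma_2(U_l)$ are finite sums of products of
bounded Lipschitz functions of $(g,X)$. Hence they are bounded by $D$ and $D$-Lipschitz, for some
$D\ge1$. So the solution extends to $[0,T]$ and is $D$-Lipschitz in $t$. Two solutions satisfy
\[
|X_t-\tilde X_t|\le|\omega-\tilde\omega|+D\int_0^t|g_s-\tilde g_s|\,ds+D\int_0^t|X_s-\tilde X_s|\,ds .
\]
Gr\"onwall's inequality removes the last term at the cost of a factor $e^{DT}$. Since $Y_t$ is a
$D$-Lipschitz function of $X_t$, the lemma holds with $C=D^2e^{DT}$. \qed

\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}
If $Gv=0$, then $\sum_kv_k\sigma_1(z^\top x_k)=0$ for $\rho_z$-almost every $z$, and so
$\sum_kv_k\Gf(x_k,x)=0$. Hence $\ev(\Gf(x,\cdot))$ lies in the range of $G$, and
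\begin{equation}\label{eq:gram}
\xi_k^\top\Xi(x)=\big(GG^+\ev(\Gf(x,\cdot))\big)_k=\Gf(x_k,x).
\end{equation}
Define $h^\perp(x)=h(x)-\Lambda(h)^\top\Xi(x)$. This is linear in $h$, and by \eqref{eq:gram} it
vanishes for $h=\Gf(x_k,\cdot)$. Lemma~\ref{lem:exist} then gives $H_t^\perp=h^\perp$, that is,
\begin{equation}\label{eq:split}
H_t(x)=h^\perp(x)+\Lambda(H_t)^\top\Xi(x).
\end{equation}
Under $\chi$, the variable $h^\perp(x)$ and the values of $h$ are jointly centered Gaussian, with
\[
\operatorname{Cov}\big(h^\perp(x),h(x')\big)=\gamma^2\big(\Gf(x,x')-\Xi(x')^\top\Xi(x)\big).
\]
Taking $x'=x_k$ and using \eqref{eq:gram} shows that $h^\perp(x)$ is independent of $\ev(h)$. Taking
$x'=x$ then shows that its variance is $\gamma^2\tau(x)^2$. (With $\gamma=1$, this
finite-dimensional computation also shows that $\tau(x)$ is real.) By Lemma~\ref{lem:exist},
$h^\perp(x)$ is therefore independent, under $\mu_0$, of $(A_t,\Lambda(H_t))$, whose law is $\nu_t$.
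Substituting \eqref{eq:split} in $f_t(x)=\int A_t\,\sigma_2(H_t(x))\,d\mu_0$ gives \eqref{eq:rep}.

The covariance of $\Lambda(h)$ is $\gamma^2GG^+$, which identifies $\nu_0$. By \eqref{eq:gram},
$\tau(x_k)=0$. So $\mu_0$-almost surely $H_t(x_k)=\Lambda(H_t)^\top\xi_k$ for all $t$ and $k$, and
$f_t(x_k)-y_k=\zeta_{t,k}$. Applying $\Lambda$ to the second equation of \eqref{eq:pop} now shows
that $(A_t,\Lambda(H_t))$ solves \eqref{eq:2l}. Hence $\nu_t=(\Psi_t)_\#\nu_0$.

For uniqueness, take any solution of the 2L dynamics from $\nu_0$ with continuous outputs. Since
$\xi_k^\top\xi_l=G_{kl}$, each path $(a_t,(\lambda_t^\top\xi_l)_{l\in[n]})$ solves
\eqref{eq:driven} with $K=G$, driven by these outputs. The argument for Lemma~\ref{lem:fixed} shows
that the outputs are the fixed point determined by $\nu_0$, and they determine $\Psi_t$. \qed

\section{Proof of Lemma~\ref{lem:lln}}\label{app:lln}
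We may assume that $|F|\le1$. Let $a\sim\rho_a$ and $Z\sim\mathcal N(0,\mathrm{Id}_N)$ be
independent. For $\gamma'\in[0,1]$ and a positive semi-definite $K'$ with $|K'|\le B$, put
\[
\psi(\gamma',K')=\E\,F\big(a,\ \gamma'(K')^{1/2}Z,\ K'\big).
\]
The square root is continuous on positive semi-definite matrices, so $\psi$ is continuous by
bounded convergence. With $\gamma^{\mb}=m_1^{1/2-\alpha}$, condition (K1) gives
\[
\psi(\gamma^{\mb},K^{\mb})\longrightarrow\psi(\gamma,K)=\int F\,d\pi\qquad\text{almost surely}.
\]
Given $z_1,\dots,z_{m_1}$, the labels $\omega_1,\dots,\omega_{m_2}$ are i.i.d. Since the
$W_{ij}$ are standard Gaussian, each has the law of
$(a,\gamma^{\mb}(K^{\mb})^{1/2}Z,K^{\mb})$. The inequality of \citet{hoeffding1963} states that an
average of $m$ independent variables in $[-1,1]$ deviates from its mean by more than $\epsilon$
with probability at most $2e^{-m\epsilon^2/2}$. Applying it conditionally, we get
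\[
\mathbb P\Big(|K^{\mb}|\le B\ \text{ and }\
\Big|\int F\,d\pi^{\mb}-\psi(\gamma^{\mb},K^{\mb})\Big|>\epsilon\Big)\le2e^{-m_2\epsilon^2/2}.
\]
For every $\epsilon>0$ this is summable along the sequence of widths. Almost surely
$|K^{\mb}|\le B$ for all large $\mb$, so the Borel--Cantelli lemma completes the proof. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
Write $U=\ev(H_t)$ and $\zeta_k=f_t(x_k)-y_k$, and set
$w=\frac1n\sum_k\zeta_k\sigma_2(U_k)$ and $v_k=\frac1nA\,\zeta_k\sigma_2'(U_k)$. Then
$\dot A=-\beta w$ and $\dot U=-Gv$. These velocities grow at most linearly in $(A,U)$. So on bounded
time intervals, $A$, $U$ and their velocities are $O(1+|a|+|\ev(h)|)$, which is square-integrable
under $\mu_0$. We may thus differentiate under the average, and we find
\begin{equation}\label{eq:energy}
-\dot\Loss=\langle\beta w^2+v^\top Gv\rangle,\qquad
\langle\dot A^2+\dot U_k^2\rangle\le-b\,\dot\Loss\quad\text{for each }k,
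\end{equation}
where the inequality uses $(Gv)_k^2\le G_{kk}\,v^\top Gv$.

Let $\Delta_t=\max_k\langle(A_t-A_0)^2+(U_{t,k}-U_{0,k})^2\rangle$, which is continuous with
$\Delta_0=0$. Let $t_*\le\infty$ be the first time at which $\Delta_t=\eta^2pq/2$. For each $k$, the
neurons with $|A_0|\ge\hat a$ and $|U_{0,k}-u_*|<\eta$ have mass at least $pq$. At a time $t<t_*$,
Markov's inequality shows that $(A,U_k)$ is displaced by $\eta$ or more on a set of mass at most
$pq/2$. Hence a mass of at least $pq/2$ has $|A_t|\ge\hat a/2$ and $|\sigma_2'(U_{t,k})|\ge\kappa$.
By \eqref{eq:energy},
\begin{equation}\label{eq:pl}
-\dot\Loss_t\ge\lambda_{\min}\sum_k\langle v_k^2\rangle\ge c\,\Loss_t\quad\text{for }t<t_*,
\qquad c=r\hat a^2\lambda_{\min}.
\end{equation}
Thus $(-\dot\Loss)^{1/2}\le-\dot\Loss/(c\Loss)^{1/2}$ as long as $\Loss>0$, and nothing moves once
$\Loss=0$. By the symmetry of $\rho_a$, we have $\Loss_0=\|y\|_2^2/(2n)$. Minkowski's inequality
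and \eqref{eq:energy} now give, for $t<t_*$,
\[
\Delta_t\le b\Big(\int_0^t(-\dot\Loss_s)^{1/2}ds\Big)^2\le\frac{4b\,\Loss_0}c
=\frac{8b\,\|y\|_2^2}{\kappa^2pq\,\hat a^2\lambda_{\min}} .
\]
By \eqref{eq:thr}, this constant is strictly smaller than $\eta^2pq/2$. Hence $t_*=\infty$, and
\eqref{eq:pl} gives the claim. \qed

\end{document}
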